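# A Short Proof of the Oracle Property in Time-varying Additive Models for Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Park and Wang studied local linear smooth backfitting for longitudinal data whose additive components change with time. Their main result is that each component is estimated, to first order, as well as if the others were known. We give a short and self-contained proof, based on comparing the design with the uniform design on a cube. The setting is theirs: a continuous positive design density on a rectangle, twice continuously differentiable components, a continuous error variance, and bandwidths of order $n^{-1/6}$ for $n$ subjects. The kernel is a symmetric Lipschitz density with light tails. Bounded third moments of the errors and of the number of visits suffice. We obtain geometric convergence of the algorithm, equivalence with the oracle estimator uniformly up to the boundary, and joint asymptotic normality at interior points. The bias and variance printed in their 2012 manuscript need correction, and we prove the corrected statement.

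**Key Words:** Smooth backfitting, oracle property, longitudinal data, local linear smoothing, uniform design.

## 1 Introduction

Additive models replace a regression function of many variables by a sum of low-dimensional components. For a response $Y(t)$ and covariates $\mathbf Z(t)=(Z_1(t),\dots,Z_d(t))^\top$ followed over time, Zhang, Park and Wang (2012), hereafter ZPW, proposed the model

$$E(Y(t)\mid \mathbf Z(t)=\mathbf z)=\mu_0(t)+\sum_{k=1}^d\mu_k(t,z_k).$$

They fit it by local linear smooth backfitting. Their main result, Theorem 4, states that the component estimators are jointly asymptotically normal with the oracle bias and variance. It rests on three earlier theorems, which concern the algorithm, the stochastic part and the bias.

The usual route to such results is that of Mammen et al. (1999). One shows that a product of population projections is a contraction, transfers this to the empirical projections, and expands the estimator in a Neumann series. ZPW must also control the angles between subspaces uniformly in $t$, and they refer to Mammen et al. (1999) for the remaining steps. The simplest treatment we know is that of Hiabu et al. (2022), for independent data with no time index. Following Mammen et al. (2001), they view the estimator as a projection of the data, which greatly reduces the notation. Their argument still needs closedness of a sum of subspaces, proved by compactness, and a contraction bound in terms of gaps between subspaces. Also for independent data, Jeon et al. (2022) give an expansion valid up to the boundary; see Proposition 2.1 of Kim and Choi (2026).

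Our proof compares the design with the uniform design, under which the covariates are independent. The comparison is used twice.

1. Variances of independent terms add. This yields a stability inequality, which gives existence of the estimator, convergence of the algorithm and control of errors in the supremum norm, for all $t$ at once.
2. Under the uniform design, the residual from a local linear fit of one component is orthogonal to the local regressors of every component. This identifies the bias, with no distinction between interior and boundary.

The oracle property then follows from one exact identity, equation (12). No compactness argument, subspace angle, limiting operator or Neumann series is needed. The outside results used are the Riesz representation theorem, Bernstein's inequality and Lyapunov's central limit theorem. We work under the smoothness and bandwidth conditions of ZPW, with weaker moment conditions.

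Several ingredients have precedents. We use the data projection of Hiabu et al. (2022). Bounding the components by their sum, when the density is bounded below, goes back to Stone (1985). Related inequalities for smoothed norms appear as compatibility conditions in Lee et al. (2024) and Moon (2025). Mammen and Park (2006) substitute a candidate expansion into the backfitting equation, as we do, and then appeal to Mammen et al. (1999). Our treatment of the algorithm is the standard one for block coordinate descent; see Beck and Tetruashvili (2013).

Section 2 defines the model and the estimator. Section 3 states the results and explains the corrections to ZPW. Section 4 is a brief discussion, and the Appendix contains the assumptions and all proofs.

## 2 Methodology

### 2.1 Model

Subject $i$, $1\le i\le n$, is seen at $N_i$ times $T_{ij}$, giving

$$Y_{ij}=\mu_0(T_{ij})+\sum_{k=1}^d\mu_k(T_{ij},Z_{ijk})+\delta_{ij},\qquad 1\le j\le N_i .$$

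The error $\delta_{ij}$ combines a subject-level process and measurement noise, so it may be correlated within a subject. Write $(T,\mathbf Z,\delta,Y)$ for a generic observation and $N$ for a generic number of visits. The model and its identification conditions are

$$E(\delta\mid T,\mathbf Z)=0,\qquad E(\mu_k(T,Z_k)\mid T)=0,\quad 1\le k\le d. \tag{1}$$

After an affine change of scale, time and each covariate range over $[0,1]$. Let $p$ and $p_k$ be the densities of $(T,\mathbf Z)$ and $(T,Z_k)$. Without arguments, $\mu_0$ and $\mu_k$ mean $\mu_0(T)$ and $\mu_k(T,Z_k)$.

Put $h=(nEN)^{-1/6}$, and let $\mathbb P_n$ denote the sum over all observations divided by $nEN$. This divisor cancels from every estimator.

### 2.2 Smooth Backfitting

For a kernel $K$ and a bandwidth $b$, the boundary corrected kernel is

$$K_b(z;x)=K\Big(\frac{z-x}{b}\Big)\Big/\int_0^1K\Big(\frac{y-x}{b}\Big)dy,\qquad z,x\in[0,1]. \tag{2}$$

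Fix $t\in[0,1]$, which we usually omit from the notation. For $\mathbf z\in[0,1]^d$ and $1\le k\le d$, set

$$\begin{aligned}
K_0&=K_{h_0}(t;T), & U_0&=(T-t)/h_0, & \mathbf v_0&=(1,U_0)^\top, & W_0&=K_0,\\
K_k&=K_{h_k}(z_k;Z_k), & U_k&=(Z_k-z_k)/h_k, & \mathbf v_k&=(1,U_0,U_k)^\top, & W_k&=K_0K_k .
\end{aligned}$$

Let $W=K_0K_1\cdots K_d$. Each $K_k$ integrates to one in $z_k$, so $\int W\,d\mathbf z_{-k}=W_k$. Here $d\mathbf z_{-k}$ omits $z_k$, and $d\mathbf z_{-0}=d\mathbf z$. For real functions $F,G$ of the observation and of $\mathbf z$, define

$$\langle F,G\rangle_n=\mathbb P_n\int FG\,W\,d\mathbf z,\qquad \|F\|_n^2=\langle F,F\rangle_n .$$

Let $\mathcal H_0=\mathbb R^2$ and $\mathcal H_k=L^2([0,1];\mathbb R^3)$. We identify $\boldsymbol\theta_k\in\mathcal H_k$ with the real function $\mathbf v_k^\top\boldsymbol\theta_k(z_k)$, and $\boldsymbol\theta_0\in\mathcal H_0$ with $\mathbf v_0^\top\boldsymbol\theta_0$. Appending a zero makes $\mathcal H_0$ a subspace of each $\mathcal H_k$. For a tuple $\boldsymbol\theta=(\boldsymbol\theta_1,\dots,\boldsymbol\theta_d)$, write $\theta_+=\sum_{k=1}^d\mathbf v_k^\top\boldsymbol\theta_k$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Lebesgue norms of the coefficient functions.

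For $0\le k\le d$, define

$$\hat{\mathbf M}_{kk}=\mathbb P_n(W_k\mathbf v_k\mathbf v_k^\top),\qquad S_kF=\mathbb P_n\int \mathbf v_kF\,W\,d\mathbf z_{-k},\qquad P_kF=\hat{\mathbf M}_{kk}^{-1}S_kF .$$

For $1\le k\ne l\le d$, let $\hat{\mathbf M}_{kl}=\mathbb P_n(K_0K_kK_l\mathbf v_k\mathbf v_l^\top)$. Then

$$\langle\boldsymbol\theta_k,F\rangle_n=\int\boldsymbol\theta_k^\top S_kF\,dz_k,\qquad S_k\boldsymbol\theta_k=\hat{\mathbf M}_{kk}\boldsymbol\theta_k,\qquad S_k\boldsymbol\theta_l=\int\hat{\mathbf M}_{kl}\boldsymbol\theta_l\,dz_l . \tag{3}$$

Thus $P_k$ is the orthogonal projection onto $\mathcal H_k$, and $P_0P_k=P_kP_0=P_0$. In particular, $P_0Y$ and $P_kY$ are the ordinary local linear smoothers of $Y$ on $T$ and on $(T,Z_k)$.

Call a tuple *centered* if $P_0\boldsymbol\theta_k=0$ for every $k$. The smooth backfitting estimator is the centered solution of

$$\hat{\boldsymbol\mu}_k=P_kY-P_0Y-\sum_{l\ne k}P_k\hat{\boldsymbol\mu}_l,\qquad 1\le k\le d, \tag{4}$$

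which is equation (27) of ZPW. Sums over $l\neq k$ run through $1,\dots,d$. The algorithm cycles through $k=1,\dots,d$, replacing the $k$th component by the right side of (4). We write $\hat{\boldsymbol\mu}^{[r]}$ for its output after $r$ cycles.

The target of $\hat{\boldsymbol\mu}_k$ is $\boldsymbol\mu_k=(\mu_k,\ h_0\,\partial\mu_k/\partial t,\ h_k\,\partial\mu_k/\partial z_k)^\top$, evaluated at $(t,z_k)$. Its first entry $\hat\mu_{k,0}$ estimates $\mu_k(t,z_k)$.

## 3 Asymptotic Properties

Assumptions (C1)–(C6) are listed in Section 5.1. The first theorem concerns the estimator and its computation.

**Theorem 1.** *Assume (C1)–(C6). There are constants $C<\infty$ and $0<\gamma<1$ such that the following holds with probability tending to one, simultaneously for all $t\in[0,1]$. Equation (4) has a unique centered solution, and from every centered starting value,*

$$\|\hat{\boldsymbol\mu}^{[r]}-\hat{\boldsymbol\mu}\|_2^2\le C\gamma^r\|\hat{\boldsymbol\mu}^{[0]}-\hat{\boldsymbol\mu}\|_2^2,\qquad r\ge 0 .$$

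Let $E^\circ$ denote expectation when $(T,\mathbf Z)$ is uniform on $[0,1]^{d+1}$. The local linear fit of $\mu_k$ under this design is the nonrandom function

$$\bar{\boldsymbol\mu}_k=\mathbf L_k^{-1}E^\circ(W_k\mathbf v_k\mu_k),\qquad \mathbf L_k=E^\circ(W_k\mathbf v_k\mathbf v_k^\top),\qquad 0\le k\le d. \tag{5}$$

An oracle who knew all the other components would use $\tilde{\boldsymbol\mu}_k=P_k(\mu_k+\delta)$.

**Theorem 2.** *Assume (C1)–(C6). For $1\le k\le d$, uniformly over $(t,z_k)\in[0,1]^2$,*

$$\hat{\boldsymbol\mu}_k=\bar{\boldsymbol\mu}_k+P_k\delta+o_p(h^2)=\tilde{\boldsymbol\mu}_k+o_p(h^2).$$

Taking all component functions equal to zero gives Theorem 2 of ZPW, now on the whole square. Taking $\delta=0$ shows that the deterministic part of the estimator is $\bar{\boldsymbol\mu}_k+o_p(h^2)$. The next theorem evaluates it.

**Theorem 3.** *Assume (C2)–(C5). Then $\bar{\boldsymbol\mu}_k-\boldsymbol\mu_k=O(h^2)$ uniformly on $[0,1]^2$. Uniformly on compact subsets of $(0,1)^2$,*

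$$\bar{\boldsymbol\mu}_k-\boldsymbol\mu_k=(\beta_k,0,0)^\top+o(h^2),\qquad \beta_k=\frac12\int u^2K(u)\,du\,\Big[h_0^2\frac{\partial^2\mu_k}{\partial t^2}+h_k^2\frac{\partial^2\mu_k}{\partial z_k^2}\Big].$$

*If $K$ is supported on $[-1,1]$, this holds uniformly on $[2h_0,1-2h_0]\times[2h_k,1-2h_k]$.*

We can now state the main result.

**Theorem 4.** *Assume (C1)–(C6), and let $h_k/h\to a_k$ for $0\le k\le d$. Fix $t,z_1,\dots,z_d\in(0,1)$. Then*

$$(nEN)^{1/3}\big(\hat\mu_{k,0}(t,z_k)-\mu_k(t,z_k)\big)_{k=1}^d\ \xrightarrow{d}\ N\big((b_1,\dots,b_d)^\top,\ \operatorname{diag}(V_1,\dots,V_d)\big),$$

*where $b_k=b_k(t,z_k)$ is $\beta_k$ with $a_0,a_k$ in place of $h_0,h_k$, and*

$$V_k=\Big(\int K^2(u)\,du\Big)^2\ \frac{E(\delta^2\mid T=t,Z_k=z_k)}{a_0a_k\,p_k(t,z_k)} .$$

*If $\int\hat\mu_{k,0}(t,x)p_k(x|t)\,dx$ is subtracted from each $\hat\mu_{k,0}$, the same holds with $b_k$ replaced by $b_k-\int b_k(t,x)p_k(x|t)\,dx$.*

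**Corrections to ZPW.** Theorem 4 is the oracle statement that ZPW make in words, but some of their displayed statements are incorrect as printed. Our comparison is with the manuscript of January 4, 2012; we have not checked the journal version.

* **Variance.** ZPW have $\int K^2$ in place of its square, although the smoothing is bivariate. They also use the conditional variance of the response, which includes variation from the other components. The oracle variance involves only $\delta$, as their own Theorem 2 indicates.
* **Bias.** ZPW center $b_k$ so that it integrates to zero. That is the bias of the recentered estimator in the last sentence of Theorem 4, and not of $\hat\mu_{k,0}$. For example, take $d=1$, a uniform design, $\mu_0=0$ and $\mu_1=z^2-1/3$. Then (4) is a difference of two ordinary local linear smoothers, with leading bias $h_1^2\int u^2K$, whereas the printed formula gives zero. Mammen and Park (2006) note the absence of a centering constant for independent data.
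* **Centering.** The condition $S_0\boldsymbol\theta_k=0$ has two coordinates. ZPW display only the first, but use the second in deriving their equation (18). Without it, the solution is not unique for $d\ge2$, since suitable elements of $\mathcal H_0$ with sum zero can be added to the components.
* **Starting value.** Their bound $C\Gamma\gamma^r$, where $\Gamma$ is the squared norm of the starting value, fails for a zero start. The estimator is uniformly bounded with probability tending to one by Theorems 2 and 3. Integrating Theorem 1 over $t$ therefore gives their bound with $1+\Gamma$ in place of $\Gamma$.
* **Interior.** For a kernel supported on $[-1,1]$, the correction (2) changes the kernel moments within two bandwidths of the boundary, rather than one. There the bias is given by (5).

## 4 Discussion and Conclusion

The uniform design can replace the true one for two reasons. A lower bound on $p$ transfers the stability inequality, and continuity of $p$ transfers the orthogonality of the residuals up to $o(h^2)$. Neither step depends on $t$ or on the distance to the boundary.

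We never condition on the whole design, so (1) is needed only one visit at a time. No joint density is required for the covariates at different visits, and time-invariant covariates are allowed. As in ZPW, the mean number of visits stays bounded. Designs in which it diverges are not treated here.

## 5 Appendix

### 5.1 Assumptions and Basic Lemmas

We assume (1) and the following.

**(C1)** The density $p$ is continuous and positive on $[0,1]^{d+1}$.

**(C2)** The kernel $K$ is a symmetric Lipschitz probability density, and $\kappa(u)=(1+|u|)^3K(u)$ is bounded and integrable.

**(C3)** The functions $\mu_0,\dots,\mu_d$ are twice continuously differentiable on their closed domains.

**(C4)** Subjects are i.i.d. The law of $N\ge1$ may depend on $n$, with $EN^3$ bounded. Given $N_i$, each $(T_{ij},\mathbf Z_{ij},\delta_{ij})$ has the fixed law of $(T,\mathbf Z,\delta)$ and is independent of $T_{ij'}$ for each $j'\ne j$.

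**(C5)** $h_k\asymp h$ for $0\le k\le d$.

**(C6)** $E(\delta^2\mid T=t,\mathbf Z=\mathbf z)$ is continuous on $[0,1]^{d+1}$, and $E|\delta|^3<\infty$.

These are Assumptions (A1)–(A8) of ZPW, with their conventions made explicit and their moment conditions weakened. ZPW require $Ee^N$ to be bounded and an error moment of order greater than three. They leave the positivity and tails of $K$ implicit; (C2) covers both the compactly supported Lipschitz densities customary in this literature and the Gaussian kernel of their simulation. Condition (C4) describes their sampling plan, in which the visits are drawn independently of the subject's trajectories and noise.

Below, $n$ is large, and $c,C$ are positive constants that do not depend on $n,t,\mathbf z$. Orders of magnitude are uniform in $(t,\mathbf z)$ unless a point is fixed. Note that $n\asymp h^{-6}$.

The denominator in (2) lies between $b/4$ and $b$ for small $b$. Hence

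$$K_j\ge h_j^{-1}K(U_j),\qquad (1+|U_j|)^3K_j\le Ch^{-1}\kappa(U_j),\qquad 0\le j\le d. \tag{6}$$

Fix $A$ with $\int_0^AK>0$. The range of $(U_0,U_k)$ contains one of the four squares $(\pm[0,A])\times(\pm[0,A])$. On each square, the entries of $\mathbf v_k$ are linearly independent under the weight $K(u_0)K(u_k)$. So (6) gives $\mathbf L_k\ge c\mathbf I$, and likewise for $k=0$. Writing $\mathbf M_{kl}=E\hat{\mathbf M}_{kl}$, we conclude from (C1) and (6) that

$$\mathbf M_{kk}\ge c\mathbf L_k\ge c^2\mathbf I,\qquad |\mathbf M_{kl}|\le C\quad\text{for all blocks}. \tag{7}$$

The first lemma is the usual truncation bound, applied to whole subjects.

**Lemma 1.** *Let $g$ be a nonrandom function of $(t,\mathbf z,T,\mathbf Z)$ that is Lipschitz in $(t,\mathbf z)$ with constant at most a fixed power of $n$. Suppose $|g|\le C\prod_{j\in J}h^{-1}\kappa(U_j)$ for a set $J$ of $q\in\{1,2,3\}$ indices. Then, for $\eta=1$ or $\eta=\delta$,*

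$$\sup_{t,\mathbf z}|\mathbb P_n(g\eta)-E(g\eta)|=O_p(r_q\log^2n),\qquad r_1=h^{5/2},\quad r_2=h^2,\quad r_3=h .$$

*Proof.* By (C1), (C2) and (C6), both $|g|$ and $E(g^2\eta^2)$ are at most $Ch^{-q}$. Let $\Lambda_i=\sum_j|\eta_{ij}|$, so that $E\Lambda_i^3\le EN^3\,E|\eta|^3\le C$. Put $\tau=n^{1/3}\log n$ and $X_i=I(\Lambda_i\le\tau)\sum_j(g\eta)_{ij}$.

With probability at least $1-Cn/\tau^3\to1$, no subject is truncated. Truncation changes the mean by at most $Ch^{-q}E\Lambda_1^3/\tau^2=O(h^{4-q})$. Also $|X_i|\le Ch^{-q}\tau$ and $EX_i^2\le EN^2\,E(g^2\eta^2)\le Ch^{-q}$.

Bernstein's inequality (Boucheron et al., 2013, Section 2.8) says that a sum of independent centered variables, each bounded by $B$ and with total variance at most $V$, exceeds $\sqrt{2Vx}+Bx$ in absolute value with probability at most $2e^{-x}$. The $X_i$ are Lipschitz in $(t,\mathbf z)$ with a constant polynomial in $n$, so a grid of polynomial size reduces the discretization error to $1/n$. Take $x$ to be a large multiple of $\log n$ and use a union bound over the grid. This gives

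$$\sup_{t,\mathbf z}\Big|\frac1n\sum_i(X_i-EX_i)\Big|=O_p\Big(\sqrt{\frac{\log n}{nh^q}}+\frac{\tau\log n}{nh^q}\Big)=O_p\big((h^{3-q/2}+h^{4-q})\log^2n\big).\qquad\square$$

We apply the lemma entrywise. Each $g$ to which it is applied is built from the kernels, the $U_j$ and the $\mu_k$ by sums, products, integration and inversion of the matrices $\mathbf L_k$ and $\mathbf M_{kk}$. The Lipschitz condition therefore always holds. In particular,

$$\hat{\mathbf M}_{kl}-\mathbf M_{kl}=O_p(h\log^2n)\quad\text{for all blocks}. \tag{8}$$

From now on we work on the event that all these differences are uniformly at most $h^{1/2}$, whose probability tends to one. On this event, (7) shows that the $\hat{\mathbf M}_{kl}$ and $\hat{\mathbf M}_{kk}^{-1}$ are bounded. Hence $\|\cdot\|_n\asymp\|\cdot\|_2$ on each $\mathcal H_k$. Moreover $S_0\boldsymbol\theta_l$ consists of the first two entries of $\int\hat{\mathbf M}_{ll}\boldsymbol\theta_l\,dz_l$, so with (3) we get

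$$\|P_k\boldsymbol\theta_l\|_\infty\le C\|\boldsymbol\theta_l\|_2,\qquad 0\le k\le d,\quad 1\le l\le d,\quad k\ne l. \tag{9}$$

The second lemma is the stability inequality.

**Lemma 2.** *For every $t$ and every centered tuple $\boldsymbol\theta$,*

*(i) $c\|\boldsymbol\theta\|_2\le\|\theta_+\|_n\le C\|\boldsymbol\theta\|_2$;*

*(ii) $\|\boldsymbol\theta\|_s\le C\max_{1\le k\le d}\|P_k\theta_+\|_s$ for $s=2$ and $s=\infty$.*

*Proof.* (i) The upper bound follows from the triangle inequality. For the lower bound, define the nonrandom quadratic form $Q(\boldsymbol\theta)=E\int\theta_+^2W\,d\mathbf z$ on all tuples. By (C1), $Q(\boldsymbol\theta)\ge cE^\circ\int\theta_+^2W\,d\mathbf z$.

In the last expression, regard each $z_k$ as drawn from the density $K_k$. Then $T,(Z_1,z_1),\dots,(Z_d,z_d)$ are independent. Given $T$, the terms $\mathbf v_k^\top\boldsymbol\theta_k(z_k)$ of $\theta_+$ are independent. The conditional mean of the $k$th term is affine in $T$, say $\mathbf v_0^\top\mathbf c_k$ with $\mathbf c_k\in\mathcal H_0$. The conditional second moment of $\theta_+$ is at least the sum of the conditional variances. Multiplying by $K_0$ and averaging over $T$ gives

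$$Q(\boldsymbol\theta)\ge c\sum_k\int(\boldsymbol\theta_k-\mathbf c_k)^\top\mathbf L_k(\boldsymbol\theta_k-\mathbf c_k)\,dz_k\ge c^2\sum_k\|\boldsymbol\theta_k-\mathbf c_k\|_2^2 .$$

If $\boldsymbol\theta$ is centered, then $\mathbf c_k=-P_0(\boldsymbol\theta_k-\mathbf c_k)$. So (9) gives $\|\boldsymbol\theta_k\|_2\le C\|\boldsymbol\theta_k-\mathbf c_k\|_2$, and hence $Q(\boldsymbol\theta)\ge c\|\boldsymbol\theta\|_2^2$.

By (3), $\|\theta_+\|_n^2$ is obtained from $Q(\boldsymbol\theta)$ on replacing each $\mathbf M_{kl}$ by $\hat{\mathbf M}_{kl}$. This changes it by at most $Ch^{1/2}\|\boldsymbol\theta\|_2^2$, which proves (i).

(ii) By (i),

$$c\|\boldsymbol\theta\|_2^2\le\|\theta_+\|_n^2=\sum_k\langle\boldsymbol\theta_k,P_k\theta_+\rangle_n\le C\|\boldsymbol\theta\|_2\max_k\|P_k\theta_+\|_2 .$$

This is the case $s=2$. For $s=\infty$, write $\boldsymbol\theta_k=P_k\theta_+-\sum_{l\ne k}P_k\boldsymbol\theta_l$, and apply (9) and the case $s=2$. $\square$

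### 5.2 Proof of Theorem 1

By Lemma 2(i), the centered tuples form a Hilbert space under the norm $\|\theta_+\|_n$. The Riesz theorem gives a unique centered $\hat{\boldsymbol\mu}$ such that $Y-\hat\mu_+$ is orthogonal to $\theta_+$ for every centered $\boldsymbol\theta$. Since $P_k-P_0$ projects onto the centered part of $\mathcal H_k$, this condition reads

$$P_k\hat\mu_+=(P_k-P_0)Y,\qquad 1\le k\le d, \tag{10}$$

which is (4). We take the version, continuous in $z_k$, given by the right side of (4).

Let $\mathbf f$ be the current error of the algorithm. Step $k$ subtracts $\Delta_k=P_kf_+$ from $\mathbf f_k$. The error remains centered, and $P_kf_+=0$ immediately after the step. Over the $r$th cycle we therefore have

$$\|f_+^{[r-1]}\|_n^2-\|f_+^{[r]}\|_n^2=\sum_k\|\Delta_k\|_n^2,\qquad P_kf_+^{[r]}=-\sum_{l>k}P_k\Delta_l .$$

The second identity and Lemma 2 give $\|f_+^{[r]}\|_n^2\le C\sum_l\|\Delta_l\|_n^2$. The first identity then gives $\|f_+^{[r]}\|_n^2\le\frac{C}{1+C}\|f_+^{[r-1]}\|_n^2$. Iterating and applying Lemma 2(i) completes the proof. $\square$

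By (9), the iterates started from zero also converge uniformly. Thus $\hat{\boldsymbol\mu}_k$ is continuous in $(t,z_k)$, and the suprema in Theorem 2 are measurable.

### 5.3 Proof of Theorem 2

For $0\le k\le d$, let $\rho_k=\mu_k-\mathbf v_k^\top\boldsymbol\mu_k$ be the Taylor remainder, where $\boldsymbol\mu_0=(\mu_0(t),h_0\mu_0'(t))^\top$. By (C3), $|\rho_k|\le Ch^2|\mathbf v_k|^2$. So (5) and (6) give

$$\bar{\boldsymbol\mu}_k-\boldsymbol\mu_k=\mathbf L_k^{-1}E^\circ(W_k\mathbf v_k\rho_k)=O(h^2). \tag{11}$$

The residual $R_k=\mu_k-\mathbf v_k^\top\bar{\boldsymbol\mu}_k$ therefore satisfies $|R_k|\le Ch^2|\mathbf v_k|^2$. By (5), it also satisfies $E^\circ(W_k\mathbf v_kR_k)=0$.

**Lemma 3.** *The following are all uniformly $o_p(h^2)$:*

*(a) $P_kR_l$ for $0\le k,l\le d$;*

*(b) $P_0\delta$, and $P_0\mu_k$ for $1\le k\le d$;*

*(c) $P_kP_l\delta$ for $1\le k\ne l\le d$.*

*Proof.* The matrices $\hat{\mathbf M}_{kk}^{-1}$ are bounded, so we may replace the leftmost projection by the corresponding $S_k$.

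(a) The residual $R_l$ involves the observation only through $(T,Z_l)$, or through $T$ if $l=0$. Under $E^\circ$, the remaining covariates are independent of these variables. Integrating them out turns each entry of $W\mathbf v_k$ into a constant multiple of an entry of $W_l\mathbf v_l$. Hence $E^\circ(W\mathbf v_kR_l)=0$ for every $\mathbf z$.

Let $\omega$ be the modulus of continuity of $p$. By (6) and dominated convergence,

$$\begin{aligned}
|E(W\mathbf v_kR_l)|&=\big|E^\circ\big[W\mathbf v_kR_l\{p(T,\mathbf Z)-p(t,\mathbf z)\}\big]\big|\\
&\le Ch^2\int\omega(Ch|\mathbf u|)\prod_{j=0}^d\kappa(u_j)\,d\mathbf u=o(h^2).
\end{aligned}$$

Integrating over $\mathbf z_{-k}$ gives $ES_kR_l=o(h^2)$. Now apply Lemma 1 to $g=h^{-2}\int W\mathbf v_kR_l\,d\mathbf z_{-k}$, with $J=\{0,k\}$. It gives $S_kR_l-ES_kR_l=o_p(h^2)$.

(b) By (1), $S_0\delta$ and $S_0\mu_k$ have mean zero. Apply Lemma 1 with $q=1$.

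(c) By (1) and Lemma 1 with $q=2$, $S_l\delta=O_p(h^2\log^2n)$. Together with (3) and (8), this gives

$$S_kP_l\delta=\int\hat{\mathbf M}_{kl}\hat{\mathbf M}_{ll}^{-1}S_l\delta\,dz_l=\mathbb P_n(g\delta)+O_p(h^3\log^4n),$$

where $g=K_0\int\mathbf M_{kl}\mathbf M_{ll}^{-1}\mathbf v_lK_l\,dz_l$. By (6) and (7), $|g|\le Ch^{-1}\kappa(U_0)$. Since $E(g\delta)=0$, Lemma 1 with $q=1$ finishes the proof. $\square$

Now put $\boldsymbol\xi_k=\bar{\boldsymbol\mu}_k+P_k\delta$, and define the centered tuple $\mathbf f$ by $\mathbf f_k=\hat{\boldsymbol\mu}_k-(\boldsymbol\xi_k-P_0\boldsymbol\xi_k)$. We have $Y=\sum_{l=0}^d(\mathbf v_l^\top\bar{\boldsymbol\mu}_l+R_l)+\delta$. The operator $P_k-P_0$ annihilates both $\bar{\boldsymbol\mu}_0$ and $\delta-P_k\delta$. So (10) yields the exact identity

$$P_kf_+=(P_k-P_0)(Y-\xi_+)=(P_k-P_0)\Big(\sum_{l=0}^dR_l-\sum_{l\ne k}P_l\delta\Big). \tag{12}$$

Since $P_0P_l\delta=P_0\delta$, every term on the right is $o_p(h^2)$ by Lemma 3. Lemma 2(ii) then gives $\sup_t\|\mathbf f\|_\infty=o_p(h^2)$.

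By Lemma 3 again,

$$P_0\boldsymbol\xi_k=P_0(\mu_k-R_k+\delta)=o_p(h^2),\qquad \tilde{\boldsymbol\mu}_k-\boldsymbol\xi_k=P_kR_k=o_p(h^2).$$

Both assertions of the theorem follow. $\square$

### 5.4 Proof of Theorem 3

The first assertion is (11). For the others, change variables in (11) to $(u_0,u_k)=(U_0,U_k)$. For fixed $(u_0,u_k)$, two approximations hold uniformly over either stated region. First, $h_0h_kW_k\to K(u_0)K(u_k)$. Second,

$$\rho_k=\tfrac12(h_0u_0,\,h_ku_k)\,\nabla^2\mu_k(t,z_k)\,(h_0u_0,\,h_ku_k)^\top+o(h^2).$$

The bound (6) permits dominated convergence, and the odd moments of $K$ vanish. Hence

$$\mathbf L_k\to\mathbf D=\operatorname{diag}\Big(1,\int u^2K,\int u^2K\Big),\qquad E^\circ(W_k\mathbf v_k\rho_k)=(\beta_k,0,0)^\top+o(h^2).$$

Substituting into (11) proves the theorem. $\square$

### 5.5 Proof of Theorem 4

By Theorems 2 and 3, it remains to find the joint limit of the first entries of $h^{-2}P_k\delta$. At the fixed interior point, (8) and continuity of $p_k$ give $\hat{\mathbf M}_{kk}\to p_k\mathbf D$ in probability. The vector $S_k\delta$ has mean zero and variance $O(n^{-1}h^{-2})=O(h^4)$. The first entry of $h^{-2}P_k\delta$ is therefore

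$$\frac{(nEN)^{-2/3}}{p_k(t,z_k)}\sum_{i=1}^n\zeta_{ik}+o_p(1),\qquad \zeta_{ik}=\sum_{j=1}^{N_i}(W_k\delta)_{ij}.$$

The vectors $(\zeta_{i1},\dots,\zeta_{id})$ are i.i.d. with mean zero. The sums $(nEN)^{-2/3}\sum_i\zeta_{ik}$ have covariances $h^2E(\zeta_{1k}\zeta_{1l})/EN$.

Terms from the same visit contribute $h^2E(W_kW_l\delta^2)$. By (C1) and (C6), this tends to $p_k^2V_k$ if $k=l$, and is $O(h)$ otherwise. For two different visits, with a prime marking the second,

$$2|W_k\delta\,W_l'\delta'|\le K_0'\cdot K_0K_k^2\delta^2+K_0\cdot K_0'(K_l'\delta')^2 .$$

By (C4), each product on the right has independent factors given $N$, so its mean is $O(1)\cdot O(h^{-1})$. Such terms contribute $O(h\,EN^2)\to0$ in total. Thus the covariance matrix converges to $\operatorname{diag}(p_k^2V_k)$.

For Lyapunov's condition, (6) gives

$$n(nEN)^{-2}E|\zeta_{1k}|^3\le Cn^{-1}h^{-6}\,EN^3\,E\{K(U_0)^3|\delta|^3\}\le CE\{K(U_0)^3|\delta|^3\}.$$

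This tends to zero by dominated convergence, because $|U_0|\to\infty$ almost surely. Lyapunov's theorem, applied to linear combinations, gives the stated normal limit.

Finally, consider the recentered estimator. By (1), Theorem 3 and dominated convergence, the first entry of $h^{-2}\int\bar{\boldsymbol\mu}_k(t,x)p_k(x|t)\,dx$ tends to $\int b_k(t,x)p_k(x|t)\,dx$. As in Lemma 3(c), replacing $\hat{\mathbf M}_{kk}$ by $\mathbf M_{kk}$ writes $\int(P_k\delta)(x)p_k(x|t)\,dx$ as $\mathbb P_n(g\delta)+o_p(h^2)$, with $|g|\le Ch^{-1}\kappa(U_0)$. This average has mean zero and variance $O(h^5)$, so it is $o_p(h^2)$. Theorem 2 now gives the last assertion. $\square$

## Reference

Beck, A. and Tetruashvili, L. (2013). On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, 23:2037–2060.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

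Hiabu, M., Mammen, E., and Meyer, J. T. (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.

Jeon, J. M., Lee, Y. K., Mammen, E., and Park, B. U. (2022). Locally polynomial Hilbertian additive regression. *Bernoulli*, 28:2034–2066.

Kim, D. and Choi, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.

Lee, E. R., Park, S., Mammen, E., and Park, B. U. (2024). Efficient functional Lasso kernel smoothing for high-dimensional additive regression. *The Annals of Statistics*, 52:1741–1773.

Mammen, E., Linton, O. B., and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *The Annals of Statistics*, 27:1443–1490.

Mammen, E., Marron, J. S., Turlach, B. A., and Wand, M. P. (2001). A general projection framework for constrained smoothing. *Statistical Science*, 16:232–248.

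Mammen, E. and Park, B. U. (2006). A simple smooth backfitting method for additive models. *The Annals of Statistics*, 34:2252–2271.

Moon, S. H. (2025). Minimax optimal transfer learning for high-dimensional additive regression. arXiv:2509.06308.

Stone, C. J. (1985). Additive regression and other nonparametric models. *The Annals of Statistics*, 13:689–705.

Zhang, X., Park, B. U., and Wang, J.-L. (2012). Time-varying additive models for longitudinal data. Manuscript dated January 4, 2012. Journal version (2013): *Journal of the American Statistical Association*, 108:983–998.
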